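# An almost everywhere converse to a convergence theorem for conjugate gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Dai and Yuan proved that a descent conjugate gradient method with $\beta_k=\phi_k/\phi_{k-1}$ and Wolfe steps converges if $\sum r_k^2=\infty$, where $r_k=-g_k^Td_k/\phi_k$. We ask whether this condition is needed on a given objective function. Suppose that the relative line search errors and the ratios $\beta_k/\beta_k^{FR}$ are prescribed. On every strictly convex quadratic in two or more variables, the condition is then necessary for almost every starting point and first direction. A weaker converse holds for uniformly convex functions with Lipschitz Hessians. For analytic formulae of Fletcher–Reeves type, independent errors with densities and nondegenerate analytic functions, both results extend to the usual first direction $-g_1$. For example, let the errors be small, independent and identically distributed, with a density and mean zero. Then the conjugate descent method fails almost surely, from almost every starting point, on every strictly convex quadratic whose Hessian is not a multiple of the identity. So does the Dai–Yuan class with a nonconstant periodic parameter.

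**Keywords:** unconstrained optimization, conjugate gradient, line search, global convergence, invariant measure.

We study the minimization of a smooth function $f$ on $\mathbb R^n$, $n\ge2$, by the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{0.1}$$

where $g_k=g(x_k)=\nabla f(x_k)$ and usually $d_1=-g_1$. With $y_{k-1}=g_k-g_{k-1}$, the Fletcher–Reeves [2], Dai–Yuan [3] and conjugate descent [4] formulae are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{CD}=\frac{\|g_k\|^2}{-g_{k-1}^Td_{k-1}}. \tag{0.2}$$

Dai and Yuan [1] observed that the first two are quotients $\beta_k=\phi_k/\phi_{k-1}$, and proved the following for all such quotients. Let $f$ be bounded below with a Lipschitz gradient, let $d_1=-g_1$, let the directions be downhill and let the steps satisfy the Wolfe conditions. Then $\liminf\|g_k\|=0$ provided that

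$$\sum_{k\ge1}r_k^2=\infty,\qquad\text{where } r_k=-g_k^Td_k/\phi_k. \tag{0.3}$$

They applied this to the class

$$\beta_k=\frac{\|g_k\|^2}{\lambda\|g_{k-1}\|^2+(1-\lambda)d_{k-1}^Ty_{k-1}},\qquad \lambda\in[0,1]. \tag{0.4}$$

Related sufficient conditions appear in [5] and, for vector optimization, in [6].

In the opposite direction, the closest result is due to Dai [7]. He gave a sufficient condition on the products of the $\beta_k$, and showed by an example that it is also necessary in a worst-case sense. Gilbert and Nocedal [8] showed that $|\beta_k|\le c\beta_k^{FR}$ with $c>1$ does not ensure convergence, and Dai and Yuan [9] showed that the CD method can fail with strong Wolfe steps. In such examples the function and the starting point are chosen for the purpose. Hence they leave a natural question open. *Does the series (0.3) decide convergence on a function that is given in advance?*

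We measure the error of the $k$-th line search by

$$l_k=g_{k+1}^Td_k/g_k^Td_k. \tag{0.5}$$

On a quadratic, $\alpha_k$ is $1-l_k$ times the exact stepsize. For the formulae (0.2) and (0.4), the numbers $r_k$ are determined by the $l_k$. We may therefore fix these scalars and vary the start. Our answer has three parts.

1. On every strictly convex quadratic, the method converges from all initial pairs $(x_1,d_1)$ if (0.3) holds, and from almost none if it does not (Theorem 2.2).
2. On every uniformly convex function with a Lipschitz Hessian, almost every run tends to a nonstationary point if $\sum r_k<\infty$ and $-g_k^Td_k\ge\frac12\|g_k\|^2$ (Theorem 2.3).
3. Both statements persist for $d_1=-g_1$ and almost every $x_1$, if the formula is analytic of FR type, the $l_k$ are independent with densities, and $f$ satisfies the nondegeneracy Assumption 2.5 (Theorem 2.7).

The reason is that $d_k/\phi_k$ behaves like a momentum. On a quadratic, the iteration preserves volume in the variables $(x_k,d_k/\phi_k)$. If (0.3) fails, the convergent runs must pass through sets whose volume, taken modulo scaling, tends to zero.

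The measure we use is modelled on the classical invariant measure of billiards [10]. Arbitrary first directions on quadratics were studied by Powell [11] for exact searches. Null set arguments are familiar in optimization from the avoidance of saddle points [12]; here it is the minimizer that is avoided.

Section 1 fixes the setting, and Section 2 proves the converse theorems for the general method. Section 3 applies them to the class (0.4) with a varying parameter and to the CD method. Section 4 discusses their scope.

## 1. Preliminaries

Except in Corollary 2.4, the objective function is as follows.

**Assumption 1.1** *The function $f$ is twice continuously differentiable on $\mathbb R^n$, $n\ge2$. Its Hessian satisfies $mI\preceq H(x)\preceq LI$ and $\|H(x)-H(y)\|\le L_1\|x-y\|$ for all $x,y$, where $m>0$.*

We take the minimizer to be $0$ and $f(0)=0$, and write $f_k=f(x_k)$. Then $f(x)\ge\frac m2\|x\|^2$ and $\|g(x)\|^2\ge2mf(x)$. A number $\sigma\in(0,1)$ is fixed.

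**Definition 1.2** A *schedule* consists of numbers $\bar r_1>0$, $l_k\in[-\sigma,\sigma]$ and $u_{k+1}>0$, $k\ge1$, such that all the numbers

$$\bar r_{k+1}=1+u_{k+1}l_k\bar r_k \tag{1.1}$$

are positive. An *initial pair* is a pair $(x_1,d_1)$ with $-g_1^Td_1=\bar r_1\|g_1\|^2>0$. Its *run* is the iteration (0.1) in which $\alpha_k>0$ solves (0.5) and $\beta_k=u_k\beta_k^{FR}$. The run stops if a gradient vanishes. It *succeeds* if it stops or if $\liminf\|g_k\|=0$, and it *fails* otherwise.

Induction gives $-g_k^Td_k=\bar r_k\|g_k\|^2$. Thus every direction is downhill, and $\alpha_k$ exists and is unique. The initial pairs form a hypersurface in $\mathbb R^{2n}$, and "almost every initial pair" refers to its surface measure.

Put

$$\nu_1=1,\qquad \nu_{k+1}=\nu_k/u_{k+1},\qquad \phi_k=\|g_k\|^2/\nu_k,\qquad p_k=d_k/\phi_k .$$

Then $\beta_k=\phi_k/\phi_{k-1}$, and $r_k=\nu_k\bar r_k$ depends only on the schedule. From (0.1), (0.5) and (1.1),

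$$g_k^Tp_k=-r_k,\qquad g_{k+1}^Tp_k=-l_kr_k,\qquad r_{k+1}=\nu_{k+1}+l_kr_k, \tag{1.2}$$

$$p_{k+1}=p_k-\nu_{k+1}\,g_{k+1}/\|g_{k+1}\|^2. \tag{1.3}$$

The vectors $p_k$ and $p_{k+1}$ have the same component orthogonal to $g_{k+1}$. Hence

$$\|p_{k+1}\|^2-\|p_k\|^2=\frac{r_{k+1}^2-l_k^2r_k^2}{\|g_{k+1}\|^2}, \tag{1.4}$$

which is a form of [1, Lemma 2.1]. The numerator equals $\nu_{k+1}^2(2\bar r_{k+1}-1)$.

Along the $k$-th search line, the initial slope of $f$ is $-r_k/\|p_k\|$ and the second derivative lies in $[m,L]$. Therefore

$$\|x_{k+1}-x_k\|\le\frac{2r_k}{m\|p_k\|},\qquad f_k-\min_{a}f(x_k+ap_k)\le\frac{r_k^2}{2m\|p_k\|^2}. \tag{1.5}$$

For the statements that assert success, we also need the condition

$$f\text{ is quadratic,}\quad\text{or}\quad\sigma^2<m/L. \tag{1.6}$$

It gives

$$f_k-f_{k+1}\ge c\,r_k^2/\|p_k\|^2, \tag{1.7}$$

with $c=\frac{1-\sigma^2}{2L}$ in the first case and $c=\frac1{2L}-\frac{\sigma^2}{2m}$ in the second. By (1.5), $\alpha_k|g_k^Td_k|\le 2r_k^2/(m\|p_k\|^2)$. So under (1.6) all steps satisfy the strong Wolfe conditions, with curvature parameter $\sigma$ and any decrease parameter $\delta\le cm/2$. Moreover, a successful run then reaches or tends to the minimizer.

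The first lemma is [1, Theorem 2.2]. We repeat its short proof because $d_1$ is now arbitrary.

**Lemma 1.3** *If (1.6) and (0.3) hold, every run succeeds.*

**Proof** Let $S_k=r_1^2+\dots+r_k^2$. On a failing run, (1.4) gives $\|p_k\|^2\le CS_k$ for some constant $C$. Since $S_k\to\infty$, the Abel–Dini theorem gives $\sum r_k^2/S_k=\infty$. This contradicts (1.7). □

The second lemma restricts the successful runs when (0.3) fails.

**Lemma 1.4** *Suppose that $R_k=\sum_{j\ge k}r_j^2$ is finite. On every successful run,*

$$f_k\|p_k\|^2\le 2R_k/m\qquad\text{whenever } g_k\neq0. \tag{1.8}$$

**Proof** Suppose that (1.8) is false for some $k$. We show that $f_j>f_k/2$ and $\|p_j\|^2>\|p_k\|^2/2$ for all $j\ge k$, so that the run fails. If these bounds hold for the indices $k,\dots,j$, then (1.5) yields

$$f_k-f_{j+1}\le\frac{R_k}{m\|p_k\|^2}<\frac{f_k}2 .$$

Thus $\|g_i\|^2\ge mf_k$ for $k\le i\le j+1$. Now (1.4) yields

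$$\|p_k\|^2-\|p_{j+1}\|^2\le\frac{R_k}{mf_k}<\frac{\|p_k\|^2}2 ,$$

which completes the induction. □

## 2. Converse theorems for the general method

Fix a schedule. Let $G(x,p)=-g(x)^Tp$ and $N_k=\{(x,p):G(x,p)=r_k\}$. We identify the initial pairs with the points $(x_1,p_1)$ of $N_1$.

For $p\ne0$, write $x=z+t\,p/\|p\|$ with $z\perp p$. Since $\partial G/\partial t=-p^TH(x)p/\|p\|\le-m\|p\|$, we may use $(p,z,G)$ as coordinates. Lebesgue measure then factors as $dx\,dp=d\mathrm{vol}\;dG$, where

$$d\mathrm{vol}=\frac{\|p\|}{p^TH(x)p}\,dz\,dp \tag{2.1}$$

and $dz$ is Lebesgue measure on $p^\perp$. We give each $N_k$ the measure (2.1). The $k$-th iteration is a map $T_k:(x_k,p_k)\mapsto(x_{k+1},p_{k+1})$ into $N_{k+1}$, defined on the open subset of $N_k$ where $x_{k+1}\ne0$.

**Lemma 2.1** *The map $T_k$ is a $C^1$ diffeomorphism onto its image. Its Jacobian with respect to (2.1) is*

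$$\frac{p_k^TH(x_k)p_k}{p_k^TH(x_{k+1})p_k}. \tag{2.2}$$

*The initial pairs whose runs stop form a null set.*

**Proof** Put $\mu_k=(1-l_k)r_k$. We extend $T_k$ to an open subset of $\mathbb R^{2n}$ as a composition of two maps.

The first sends $(x,p)$ to $(x',p)$, where $x'=x+a(x,p)p$ is defined by

$$g(x')^Tp=g(x)^Tp+\mu_k .$$

This map is $C^1$ by the implicit function theorem. It is injective because the slope of $f$ increases strictly along lines. Its determinant is $1+p^T\nabla_xa$. Differentiating the defining equation with respect to $x$ in the direction $p$ gives

$$p^TH(x')p\,(1+p^T\nabla_xa)=p^TH(x)p .$$

The second map sends $(x',p)$ to $(x',\,p-\nu_{k+1}g(x')/\|g(x')\|^2)$. It is injective with determinant $1$.

The composition therefore has determinant (2.2), and it adds the constant $\nu_{k+1}-\mu_k$ to $G$. In the coordinates $(p,z,G)$ its derivative is block triangular with last diagonal entry $1$. Hence its restriction to $N_k$ also has Jacobian (2.2).

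Finally, $x_{k+1}=0$ requires $z=0$ at the point $(x_k,p_k)$. This defines a null subset of $N_k$ because $n\ge2$, and its preimage in $N_1$ is null. □

**Theorem 2.2** *Let $f$ be a strictly convex quadratic on $\mathbb R^n$, $n\ge2$, and fix a schedule. If $\sum r_k^2=\infty$, every run succeeds. If $\sum r_k^2<\infty$, then $\inf_k\|g_k\|>0$ for almost every initial pair.*

**Proof** The first assertion is Lemma 1.3. For the second, let $f(x)=\frac12x^TAx$ and write

$$p=e^{-s}\xi,\qquad z=e^{s}\eta,\qquad \|\xi\|=1,\quad\eta\perp\xi .$$

Then $dp=e^{-ns}ds\,d\xi$ and $dz=e^{(n-1)s}d\eta$. So (2.1) becomes

$$d\mathrm{vol}=ds\,d\pi,\qquad d\pi=\frac{d\xi\,d\eta}{\xi^TA\xi}.$$

By Lemma 2.1, each $T_k$ preserves this measure.

The map $T_k$ is given by $x_{k+1}=x_k+\mu_kp_k/(p_k^TAp_k)$ and (1.3). It therefore commutes with the scalings $(x,p)\mapsto(cx,p/c)$, $c>0$, which are the translations of $s$. Hence $T_{k-1}\circ\dots\circ T_1$ has the form

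$$(s,\xi,\eta)\mapsto\big(s+h_k(\xi,\eta),\ \Psi_k(\xi,\eta)\big).$$

The map $\Psi_k$ is injective. Indeed, if two points had the same image, suitable values of $s$ would give two points of $N_1$ with the same image. The triangular form shows that $\Psi_k$ preserves $\pi$.

The set of initial pairs whose runs are infinite and successful is invariant under scaling, so it has the form $\mathbb R\times B$. On such a run, Lemma 1.4 gives

$$\|\eta_k\|^2\le\|x_k\|^2\|p_k\|^2\le\frac2mf_k\|p_k\|^2\le\frac{4R_k}{m^2}.$$

Consequently, for every $k$,

$$\pi(B)=\pi(\Psi_k(B))\le\pi\{\|\eta\|\le2\sqrt{R_k}/m\}=C\,R_k^{(n-1)/2},$$

where $C$ does not depend on $k$. Since $R_k\to0$, we obtain $\pi(B)=0$. The runs that stop are covered by Lemma 2.1. □

A general function has no scaling symmetry. In its place we estimate the volume that can cross a level surface of $f$ in one iteration. The *length* of a run is $\sum\|x_{k+1}-x_k\|$.

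**Theorem 2.3** *Let $f$ satisfy Assumption 1.1, and fix a schedule.*

*(i) Suppose that $\sum r_k<\infty$, or that $n\ge4$ and $\sum r_k^2<\infty$. Then the initial pairs whose runs succeed and have finite length form a null set.*

*(ii) Suppose that $\sum r_k<\infty$ and $\bar r_k\ge\frac12$ for all $k$. Then, for almost every initial pair, $x_k$ converges to a nonstationary point.*

**Proof** (i) Let $B$ be the set of initial pairs whose runs are infinite, successful and of length at most $\Lambda$. It suffices to show that $\mathrm{vol}(B)=0$ for each $\Lambda$. The quotient (2.2) is at least $(1+L_1\|x_{k+1}-x_k\|/m)^{-1}$. So on $B$ every composition $T_{k-1}\circ\dots\circ T_1$ has Jacobian at least $e^{-L_1\Lambda/m}$.

For $z\perp p$, let $h_p(z)=\min_af(z+ap)$. Suppose that a run from $B$ satisfies $f_k>c\ge f_{k+1}$, where $c>0$. By (1.8) and (1.5), the point $(x_k,p_k)$ lies in the set $Y_k(c)\subset N_k$ defined by

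$$\|p\|^2\le\frac{2R_1}{mc},\qquad c-\frac{r_k^2}{2m\|p\|^2}<h_p(z)\le c. \tag{2.3}$$

In what follows, $C$ denotes constants independent of $k$ and $c$. The function $h_p$ is convex, with $h_p(0)=0$ and $h_p(z)\ge\frac m2\|z\|^2$. Hence the convex set $Z=\{h_p\le c\}$ has measure at most $Cc^{(n-1)/2}$. Also $h_p\le(1-\theta)c$ on $(1-\theta)Z$ for $0<\theta<1$. For fixed $p$, the points $z$ satisfying (2.3) therefore have measure at most

$$Cc^{(n-1)/2}\min\Big\{1,\frac{r_k^2}{c\|p\|^2}\Big\}.$$

The density in (2.1) is at most $1/(m\|p\|)$. Integrating over $p$, with $t=\sqrt c\,\|p\|$ and $b=\sqrt{2R_1/m}$, we find

$$\mathrm{vol}(Y_k(c))\le C\varepsilon_k,\qquad \varepsilon_k=\int_0^b\min\{1,r_k^2/t^2\}\,t^{n-2}\,dt. \tag{2.4}$$

Here $\varepsilon_k\le2b^{n-2}r_k$ for all $n\ge2$, and $\varepsilon_k\le b^{n-3}r_k^2$ for $n\ge4$. Under either hypothesis, $\sum\varepsilon_k<\infty$.

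Fix $K$, and let $B(c)$ be the part of $B$ on which $f_1,\dots,f_K>c$. Since $f_k\to0$ on $B$, each run from $B(c)$ has $f_k>c\ge f_{k+1}$ for some $k\ge K$. Lemma 2.1 and (2.4) give

$$\mathrm{vol}(B(c))\le Ce^{L_1\Lambda/m}\sum_{k\ge K}\varepsilon_k .$$

The sets $B(c)$ increase to $B$ as $c\downarrow0$. Letting first $c\downarrow0$ and then $K\to\infty$ proves (i).

(ii) By (1.4), $\|p_k\|$ is nondecreasing. By (1.5), every run then has finite length, so its iterates converge. The assertion follows from (i). □

Convexity is needed only near the minimizer. For a nonconvex function, a run may use any positive solutions $\alpha_k$ of (0.5).

**Corollary 2.4** *Let $f$ be a function on $\mathbb R^n$, $n\ge2$, whose Hessian is locally Lipschitz and nonzero almost everywhere. Fix a schedule as in Theorem 2.3(ii). For almost every initial pair, no infinite run converges to a local minimizer with positive definite Hessian.*

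**Proof** There are at most countably many such minimizers. Near each of them, $f$ coincides with a function satisfying Assumption 1.1, obtained by cutting off the remainder of the second order Taylor expansion outside a small ball. Apply Theorem 2.3(ii) to these functions and to the tails of the schedule. We obtain null sets $Z_k\subset N_k$ such that every run in question has $(x_k,p_k)\in Z_k$ for some $k$.

It remains to show that the predecessors of a null subset of $N_{k+1}$ form a null subset of $N_k$. The points of $N_k$ with $p^TH(x)p=0$ form a null set, because a nonzero quadratic form is nonzero almost everywhere on a hyperplane that misses the origin. Near any other predecessor, (1.3) and the implicit function theorem express $(x_k,p_k)$ as a $C^1$ function of $(x_{k+1},p_{k+1})$. Countably many such functions suffice, and each maps null sets to null sets. □

The pairs with $d_1=-g_1$ form a null set, so the results above do not yet apply to them. We now show that $n$ random line search errors spread these pairs over the whole phase space.

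**Assumption 2.5** *In addition to Assumption 1.1, either (a) $f$ is quadratic and its Hessian is not a multiple of the identity, or (b) $f$ is real analytic and $H(0)$ has $n$ distinct eigenvalues.*

We call a formula *analytic of FR type* if $u_{k+1}=U_k(\bar r_k,l_k)$ and there is an interval $J\subset(0,\infty)$ containing $1$ with the following properties:

- Each $U_k$ is positive and real analytic near $J\times[-\sigma,\sigma]$, and $U_k(1,0)=1$.
- If $\bar r_k\in J$ and $|l_k|\le\sigma$, then (1.1) gives $\bar r_{k+1}\in J$.

Section 3 shows that (0.2) and (0.4) are of this type when $\sigma\le\frac13$.

**Lemma 2.6** *Let $f$ satisfy Assumption 2.5(b), let the formula be analytic of FR type, and let $d_1=-g_1$. Then the map*

$$\Phi:(x_1,l_1,\dots,l_n)\mapsto(x_{n+1},d_{n+1}),\qquad x_1\ne0,\quad 0<|l_k|<\sigma,$$

*has a nonzero Jacobian almost everywhere.*

**Proof** The map is well defined and analytic, since $l_k\ne0$ implies $g_{k+1}\ne0$.

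*Step 1: a reduction in the quadratic case.* Let $f=\frac12x^TAx$, where $A$ is diagonal with distinct entries. Use $\gamma=g_1$ and $l=(l_1,\dots,l_n)$ as variables on $\Omega=(0,\infty)^n\times(-\sigma,\sigma)^n$. For $k\le n$, we have $g_k=q(A)\gamma$ for a polynomial $q$ of degree less than $n$ with $q(0)=1$, so $g_k\neq0$. Hence

$$F(\gamma,l)=(g_{n+1},\ p_n/\nu_{n+1})$$

is analytic on all of $\Omega$. Since $d_{n+1}=-g_{n+1}+\|g_{n+1}\|^2p_n/\nu_{n+1}$, the Jacobians of $F$ and $\Phi$ vanish at the same points of their common domain.

At $l=0$ we have $\nu_k=r_k=1$, and the run is the linear conjugate gradient method. So $g_{n+1}=0$ for every $\gamma$ [13]. Write $\partial_i=\partial/\partial\gamma_i$ and $\partial'_j=\partial/\partial l_j$. Then $\partial_ig_{n+1}=0$ at $l=0$, and the Jacobian of $F$ there is $\pm\det W$, where

$$W_{ij}=(\partial_ip_n)^T\,\partial'_jg_{n+1}.$$

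*Step 2: a formula for $W$.* Let $P_k=\frac12\log p_k^TAp_k$, $V_k=\frac12\log\|g_k\|^2$ and $p_0=0$. For $k\le n$, the iteration reads

$$g_{k+1}-g_k=\mu_k\frac{Ap_k}{p_k^TAp_k},\qquad p_{k-1}-p_k=\nu_k\frac{g_k}{\|g_k\|^2}.$$

So for every partial derivative $\partial$ on $\Omega$,

$$(g_{k+1}-g_k)^T\partial p_k=\mu_k\,\partial P_k,\qquad (p_{k-1}-p_k)^T\partial g_k=\nu_k\,\partial V_k .$$

Put $\{a,b\}=(\partial'_ja)^T\partial_ib-(\partial_ia)^T\partial'_jb$. Cross-differentiating these identities gives

$$\{g_{k+1}-g_k,\,p_k\}=\{\mu_k,P_k\},\qquad\{g_k,\,p_k-p_{k-1}\}=\{\nu_k,V_k\}.$$

When we add them for $k=1,\dots,n$, the left sides telescope to $\{g_{n+1},p_n\}$. The scalars $\mu_k$ and $\nu_k$ do not depend on $\gamma$. Hence, at $l=0$,

$$W_{ij}=\sum_{k=1}^n\big(\partial'_j\mu_k\;\partial_iP_k+\partial'_j\nu_k\;\partial_iV_k\big). \tag{2.5}$$

*Step 3: a point where $W$ is nonsingular.* Let $\Gamma_k$ and $\tilde\Gamma_k$ be the Gram determinants of $\gamma,A\gamma,\dots,A^{k-1}\gamma$ in the Euclidean and the $A$ inner product, with $\Gamma_0=\tilde\Gamma_0=1$. At $l=0$, both $g_k$ and $-d_k$ equal $c_kA^{k-1}\gamma$ plus lower powers, where $c_1=1$ and $c_{k+1}=-\alpha_kc_k$. The gradients are orthogonal and the directions are conjugate, so

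$$\|g_k\|^2=c_k^2\,\Gamma_k/\Gamma_{k-1},\qquad d_k^TAd_k=c_k^2\,\tilde\Gamma_k/\tilde\Gamma_{k-1}.$$

As $\alpha_k=\|g_k\|^2/d_k^TAd_k$, induction gives $|c_k|=\Gamma_{k-1}/\tilde\Gamma_{k-1}$. Therefore

$$\|g_k\|^2=\frac{\Gamma_k\Gamma_{k-1}}{\tilde\Gamma_{k-1}^2},\qquad p_k^TAp_k=\frac{\tilde\Gamma_k\tilde\Gamma_{k-1}}{\Gamma_k^2}. \tag{2.6}$$

By the Cauchy–Binet formula, $\Gamma_k$ and $\tilde\Gamma_k$ are combinations of the monomials $\prod_{i\in S}\gamma_i^2$ with $|S|=k$. All coefficients are positive because the eigenvalues are distinct.

Take $\gamma=(\epsilon,\epsilon^2,\dots,\epsilon^n)$ and let $\epsilon\to0$. The monomial with $S=\{1,\dots,k\}$ dominates. So $\frac12\gamma_i\partial_i\log\Gamma_k$ and $\frac12\gamma_i\partial_i\log\tilde\Gamma_k$ tend to $1$ for $i\le k$, and to $0$ for $i>k$. By (2.6), $\gamma_i\partial_iV_k\to\delta_{ik}$ and $\gamma_i\partial_iP_k\to-\delta_{ik}$.

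By (1.2), $\nu_i-\mu_i=l_ir_i-l_{i-1}r_{i-1}$, where $l_0r_0=0$. Thus (2.5) gives

$$\gamma_iW_{ij}\to\partial'_j(\nu_i-\mu_i)\big|_{l=0}=\delta_{ij}-\delta_{i-1,j}.$$

The limit matrix has determinant $1$. So the Jacobian of $F$ is not identically zero, and by analyticity it is nonzero almost everywhere on $\Omega$.

*Step 4: the general case.* The domain of $\Phi$ has $2^n$ connected components, one for each sign pattern of $l$. By analyticity, it suffices to find a regular point in each. The functions $f^\epsilon(x)=\epsilon^{-2}f(\epsilon x)$ depend smoothly on $(\epsilon,x)$, with $f^0(x)=\frac12x^TH(0)x$. By Steps 1–3, the map $\Phi^0$ belonging to $f^0$ has a regular point $(x,l)$ in each component. This point remains regular for $\Phi^\epsilon$ when $\epsilon>0$ is small. Since $\Phi(\epsilon x,l)=\epsilon\,\Phi^\epsilon(x,l)$, the point $(\epsilon x,l)$ is regular for $\Phi$. □

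**Theorem 2.7** *Let $f$ satisfy Assumption 2.5, let the formula be analytic of FR type, and let $d_1=-g_1$. Let $l_1,l_2,\dots$ be independent random variables with densities on $[-\sigma,\sigma]$. For almost every $x_1$, the following hold with probability one.*

*(i) If $f$ is quadratic, then $x_k$ tends to the minimizer if and only if $\sum r_k^2=\infty$.*

*(ii) If $J\subset[\frac12,\infty)$ and $\sum r_k<\infty$, then $x_k$ tends to a nonstationary point.*

**Proof** We first reduce case (a) of Assumption 2.5 to case (b). Let the Hessian have $n'\ge2$ distinct eigenvalues. For almost every $x_1$, the projections of $g_1$ on the eigenspaces have positive lengths $\gamma_1,\dots,\gamma_{n'}$. The run stays in the span of these projections. It is isometric to the run with initial gradient $\gamma$ on a fixed quadratic in $\mathbb R^{n'}$ with distinct eigenvalues. A null set of vectors $\gamma$ comes from a null set of points $x_1$. So we may assume (b).

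Let $x_1$ be random, with a positive density and independent of the $l_k$. By Lemma 2.6, $(x_{n+1},d_{n+1})$ has a density on $\mathbb R^{2n}$. This pair is independent of the later errors $l_{n+1},l_{n+2},\dots$, which we now fix.

For $\rho\in J$, the continuations from all pairs $(x,d)$ with $-g(x)^Td=\rho\|g(x)\|^2>0$ follow one and the same schedule. When $\rho=\bar r_{n+1}$, the numbers $r$ of this schedule are proportional to $r_{n+1},r_{n+2},\dots$. By Theorems 2.2 and 2.3, the pairs whose continuation violates (i) or (ii) meet each of these hypersurfaces in a null set. They form a Borel set, which is therefore null in $\mathbb R^{2n}$.

So a violation has probability zero. Fubini's theorem, applied to $x_1$, completes the proof. □

## 3. The class (0.4) with a varying parameter, and the CD method

Theorem 2.7 reduces convergence on a given function to the study of a scalar recursion. We carry this out for

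$$\beta_k=\frac{\|g_k\|^2}{\lambda_k\|g_{k-1}\|^2+(1-\lambda_k-\omega_k)d_{k-1}^Ty_{k-1}-\omega_kg_{k-1}^Td_{k-1}}, \tag{3.1}$$

where $\lambda_k,\omega_k\ge0$ are given numbers with $\lambda_k+\omega_k\le1$. These formulae belong to the three-parameter family of [14]. The case $\omega_k=0$ is the class (0.4), and $\omega_k=1$ is the CD method.

For (3.1), the number $1/(u_{k+1}\bar r_k)$ is the convex combination of $1/\bar r_k$, $1-l_k$ and $1$ with weights $\lambda_{k+1}$, $1-\lambda_{k+1}-\omega_{k+1}$ and $\omega_{k+1}$. If $\sigma\le\frac13$ and $\bar r_k\in[\frac12,\frac32]$, this combination is at least $\frac23$. Then (1.1) gives $|\bar r_{k+1}-1|\le\frac12$. So (3.1) is analytic of FR type with $J=[\frac12,\frac32]$. Define

$$\Delta_k=\omega_{k+1}+\lambda_{k+1}-\lambda_{k+2},\qquad Q_k=\sum_{j\le k}\Delta_j^2 .$$

**Theorem 3.1** *Suppose that Assumption 2.5 and (1.6) hold and that $\sigma\le\frac13$. Consider the method (3.1) with $d_1=-g_1$. Let the $l_k$ be independent, with a common density on $[-\sigma,\sigma]$, mean zero and variance $v$. Put*

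$$q=\liminf_{k\to\infty}\frac{vQ_k}{\log k}.$$

*For almost every $x_1$, the following hold with probability one.*

*(i) If $q<2/9$, then $x_k$ tends to the minimizer.*

*(ii) If $q>12$, then $x_k$ tends to a nonstationary point.*

*(iii) Suppose that $f$ is quadratic, $\lambda_k\to\lambda$ and $\omega_k\to0$. Then the run succeeds if $q<1-\lambda^2v$ and fails if $q>1-\lambda^2v$.*

**Proof** Let $M_k=\lambda_{k+1}\nu_k+(1-\lambda_{k+1})r_k$, so that $M_1=1$. Formula (3.1) says that

$$\nu_{k+1}=M_k-(1-\lambda_{k+1}-\omega_{k+1})l_kr_k.$$

With (1.2), this gives

$$r_{k+1}=M_k+(\lambda_{k+1}+\omega_{k+1})l_kr_k,\qquad M_{k+1}=M_k+\Delta_kl_kr_k. \tag{3.2}$$

The ratio $w_k=r_k/M_k$ lies between $1$ and $\bar r_k$, hence in $[\frac12,\frac32]$. It depends only on $l_1,\dots,l_{k-1}$. Thus $M_{k+1}=M_k(1+X_k)$, where $X_k=\Delta_kw_kl_k$ and $|X_k|\le\frac12|\Delta_k|\le\frac12$.

Let $e_k$ be the conditional expectation of $\log(1+X_k)$ given $l_1,\dots,l_{k-1}$. Since $t-t^2\le\log(1+t)\le t-t^2/3$ for $|t|\le\frac12$, we have

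$$-\tfrac94v\Delta_k^2\le e_k\le-\tfrac1{12}v\Delta_k^2. \tag{3.3}$$

The martingale differences $\log(1+X_k)-e_k$ have variances at most $\Delta_k^2$.

If $Q_k$ is bounded, then $q=0$ and $\log M_k$ converges almost surely. So $r_k$ is bounded away from zero, and Lemma 1.3 applies.

Now let $Q_k\to\infty$. Then $\sum\Delta_k^2/(1+Q_k)^2<\infty$. The martingale convergence theorem and Kronecker's lemma give, almost surely,

$$\log r_{k+1}=\sum_{j\le k}e_j+o(Q_k). \tag{3.4}$$

We use two elementary facts, for a constant $a>0$.

- If $\log r_{k+1}\ge-(a+o(1))vQ_k$ and $2aq<1$, then $\sum r_k^2=\infty$. Indeed, choose $a'>a$ with $2a'q<1$. As $Q_k$ is nondecreasing, $\sum_{j\le k}r_{j+1}^2\ge ck\exp(-2a'vQ_k)$ for some $c>0$, and the right side is unbounded.
- If $\log r_{k+1}\le-(a+o(1))vQ_k$, then $r_k=O(k^{-\theta})$ for every $\theta<aq$.

By (3.3) and (3.4), the first fact applies with $a=\frac94$, and Lemma 1.3 gives (i). The second applies with $a=\frac1{12}$, and Theorem 2.7(ii) gives (ii).

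In case (iii), $\Delta_k\to0$, so $e_k=-(\frac12+o(1))v\Delta_k^2w_k^2$. By (3.2), $w_{k+1}=1+\lambda l_kw_k+o(1)$. With $b=\lambda^2v<1$, it follows that

$$w_{k+1}^2=1+bw_k^2+\zeta_k+o(1),\qquad \zeta_k=2\lambda l_kw_k+\lambda^2(l_k^2-v)w_k^2 .$$

The $\zeta_k$ are bounded martingale differences. Iterating a fixed number $N$ of times gives

$$w_k^2=\sum_{i=0}^{N-1}b^i(1+\zeta_{k-1-i})+O(b^N)+o(1).$$

For each $i$, the argument leading to (3.4) shows that $\sum_{i+1<j\le k}\Delta_j^2\zeta_{j-1-i}=o(Q_k)$ almost surely. Since $N$ is arbitrary, $\sum_{j\le k}\Delta_j^2w_j^2=(1+o(1))Q_k/(1-b)$. Hence

$$\log r_{k+1}=-\frac{1+o(1)}{2(1-\lambda^2v)}\,vQ_k .$$

The two facts and Theorem 2.7(i) now give (iii). □

**Corollary 3.2** *Under the hypotheses of Theorem 3.1, let $(\lambda_k,\omega_k)$ be periodic. If $\omega_k\equiv0$ and $\lambda_k$ is constant, every run succeeds. In every other case, for almost every $x_1$, the iterates tend almost surely to a nonstationary point.*

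**Proof** If some $\Delta_k$ is nonzero, then $q=\infty$ and Theorem 3.1(ii) applies. If all $\Delta_k$ vanish, summing over a period gives $\omega_k\equiv0$, and then $\lambda_k$ is constant. In that case $M_k\equiv1$ and $r_k\ge\frac12$, so Lemma 1.3 applies. □

In particular, using the FR and DY formulae in turn gives a method that fails almost surely in this setting, although each of the two is globally convergent.

For the CD method the mean of the errors may be arbitrary.

**Theorem 3.3** *Suppose that Assumption 2.5 and (1.6) hold and that $\sigma\le\frac13$. Consider the CD method with $d_1=-g_1$, and let the $l_k$ be independent with a common density on $[-\sigma,\sigma]$. If $\mathbb E\log(1+l_1)\ge0$, then from every $x_1\neq0$ the iterates tend almost surely to the minimizer. Otherwise, from almost every $x_1$, they tend almost surely to a nonstationary point.*

**Proof** By (3.2), $r_{k+1}=(1+l_k)r_k$. So $\log r_k$ is a random walk with bounded, nonconstant increments. If their mean is nonnegative, then $\limsup r_k=\infty$ almost surely, and Lemma 1.3 applies. If it is negative, then $r_k$ decays geometrically, and Theorem 2.7(ii) applies. □

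By Jensen's inequality, the second case includes every such law with $\mathbb E\,l_1\le0$, however small its support. Under these errors, the failure exhibited by example in [9] is the typical behaviour on every strictly convex quadratic whose Hessian is not a multiple of the identity.

## 4. Some remarks

The exceptional sets cannot be removed. Suppose that $f$ is quadratic and $d_1=-g_1$ is an eigenvector of the Hessian. Then $g_{k+1}=l_kg_k$, and the run succeeds whatever the $r_k$ are. This also explains why multiples of the identity are excluded in Assumption 2.5.

Corollary 3.2 concerns varying $\lambda$ in the practical formula (0.4). One may instead vary it in the definition used in [1], taking $\phi_k=\lambda_k\|g_k\|^2-(1-\lambda_k)g_k^Td_k$. Then $r_{k+1}=1+\lambda_{k+1}l_kr_k$, which stays in $[\frac12,\frac32]$ for $\sigma\le\frac13$. So (0.3) holds for every sequence $\lambda_k\in[0,1]$. The two descriptions of the class agree for a fixed parameter, but only the quotient form is safe for an arbitrary varying one.

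Our results have three limitations. The errors $l_k$ are prescribed or drawn independently of the iterates, which is only a model of a practical line search. Formulae involving $g_k^Tg_{k-1}$, such as the Polak–Ribière–Polyak formula, are not covered. Finally, the theorems do not say where a run stalls, and with small errors this may be very near the minimizer.

One case remains open. Suppose that $f$ is not quadratic, $\sum r_k^2<\infty$ and $\sum r_k=\infty$. For $n\ge4$, Theorem 2.3(i) shows that almost no run reaches the minimizer along a path of finite length. In particular, almost no run converges to it R-linearly. We do not know whether slower convergence can occur from a set of initial pairs of positive measure.
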